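\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\widetilde O}
\newcommand{\tM}{\widetilde M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dad}{D_{\rm ad}}
\newcommand{\Dob}{D_{\rm ob}}
\newcommand{\bi}{\mathbf i}

\title{Minimax Dynamic Regret for Non-Stationary Linear Bandits\\ with Any Number of Actions}
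\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advertising, pricing and treatment assignment, a decision maker chooses from a short list that changes every round, while the rewards drift. We study this problem as a $d$-dimensional linear bandit with at most $K$ actions per round and a known path-length budget $P_T$. We determine the minimax dynamic regret for all $d,K,T\ge2$ and $P_T\ge0$, up to logarithmic factors in $d$ and $T$, for both adaptive and oblivious decision sets. Let $\kappa=\min\{K,d\}$ and $\ell=\min\{\log_2K,d\}$. The optimal coefficient of $T^{2/3}P_T^{1/3}$ is $d^{1/6}(\kappa\ell)^{1/4}$ for adaptive sets and $(d\kappa)^{1/6}\ell^{1/3}$ for oblivious sets. In high dimension both rates give way to $(\kappa\ell(1+P_T))^{1/4}T^{3/4}$. This improves both regret theorems of Hu, Yao, Zhang and Zhou (2026) and closes the dimension and action-set gaps they left open. For $K=d$, for example, their coefficients $d^{5/6}$ and $d^{1/2}$ become $d^{5/12}$ and $d^{1/3}$. The upper bounds come from one algorithm, whose regret on a block depends on the drift through a coefficient that decreases with the dimension when $K$ is fixed.
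\end{abstract}

\section{Introduction}

An ad server chooses among the few campaigns eligible for an impression, and a physician among the few treatments suitable for a patient. Each option may be described by many features. The list of options changes from one decision to the next, often because of earlier decisions. Linear bandits \citep{auer,chu,abbasi} model such problems by making the mean reward linear in the features.

The reward model itself rarely stays fixed, which has led to the study of learning under a variation budget \citep{besbes,cheung}. In round $t$ of a non-stationary linear bandit, the learner sees a set $\cA_t\subset\mathbb R^d$, picks $a_t\in\cA_t$, and receives a reward with mean $\ip{a_t}{\theta_t}$. The parameters obey $\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2\le P_T$, and performance is measured by the dynamic regret
\[
\Reg_T:=\E\sum_{t=1}^T\Bigl[\max_{a\in\cA_t}\ip a{\theta_t}-\ip{a_t}{\theta_t}\Bigr].
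\]

\citet{cheung} prove a lower bound of order $d^{2/3}T^{2/3}P_T^{1/3}$ for large decision sets. The known guarantees for restarted and weighted LinUCB scale as $T^{3/4}P_T^{1/4}$ \citep{zhao,wang}. \citet{hu} obtain the right exponents of $T$ and $P_T$ for changing sets by treating drift as misspecification. Their main theorem gives $\tO(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ for adaptive sets. Their second theorem has drift coefficient $\sqrt d\,(1+\log K)^{5/6}$ for oblivious sets of size $K$. They ask for the correct dependence on $d$ and $K$.

Two later papers bear on this question. \citet{jin} settles the stationary problem with adaptive sets. \citet{li} show that full-information exp-concave learning has dynamic regret $\tO(d+d^{1/3}T^{1/3}P_T^{2/3})$. Using their learner as the regression oracle of SquareCB or its linear variant \citep{fr,fgmz} leads, by the usual argument, to the drift coefficient $d^{1/6}\min\{K,d\}^{1/2}$. We have not seen this combination stated, but we treat it as known and compare against it. It gives $d^{2/3}$ for unrestricted sets, so the main question left is the role of $K$.

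\medskip\noindent\textbf{Our contributions.}
We find the minimax regret for every $K\in\{2,3,\dots,\infty\}$. Put
\[
\kappa:=\min\{K,d\},\quad \ell:=\min\{\log_2K,d\},\quad G:=\kappa\ell,\quad \Dad:=\frac d{\sqrt G},\quad \Dob:=\frac d\kappa,
\]
so that $1\le\Dob\le\Dad$, and define
\begin{equation}\label{eq:rate}
\cR(D):=\min\Bigl\{T,\ \ \bigl(G(1+P_T)\bigr)^{1/4}T^{3/4},\ \ \sqrt{GDT}+G^{1/3}D^{1/6}T^{2/3}P_T^{1/3}\Bigr\}.
\end{equation}

The main step is a block bound. On a block $\cI$ of $n$ rounds with path length $P_\cI$, and for a target accuracy $\eps$, our algorithm has regret
\begin{equation}\label{eq:block}
\tO\Bigl(n\eps+\frac{GD}{\eps}+\frac{nP_\cI}{\sqrt D}\Bigr).
\end{equation}
The misspecification reduction pays $\sqrt d\,nP_\cI$ for the same drift. The saving arises because a drift of size $P_\cI$ forces only $O(P_\cI^2/h^2)$ corrections on a suitable estimator that must stay $h$-accurate. The algorithm can afford to learn about $D$ corrections, so it can take $h\approx P_\cI/\sqrt D$. This yields the following results.
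\begin{itemize}
\item \textbf{Adaptive decision sets.} Theorem~\ref{thm:ad} gives $\Reg_T\le\tO(\cR(\Dad))$. In particular,
\[
\Reg_T\le\tO\Bigl((\kappa\ell)^{1/4}\bigl(\sqrt{dT}+d^{1/6}T^{2/3}P_T^{1/3}\bigr)\Bigr).
\]
The parameter path may also be adaptive, which \citet{hu} do not allow.
\item \textbf{Oblivious decision sets.} Theorem~\ref{thm:ob} gives $\Reg_T\le\tO(\cR(\Dob))$. In particular,
\[
\Reg_T\le\tO\Bigl(\sqrt{d\ell T}+(d\kappa)^{1/6}\ell^{1/3}T^{2/3}P_T^{1/3}\Bigr).
\]
\item \textbf{Lower bounds.} Proposition~\ref{prop:lower} matches both theorems for all $d,K,T,P_T$.
\end{itemize}
Table~\ref{tab} compares the bounds. Like \citet{hu}, we assume that $P_T$ is known. Unlike their algorithms, our main algorithm takes exponential time. For oblivious sets, Corollary~\ref{cor} gives a polynomial-time variant that is optimal when $K\ge d$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
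\toprule
Sets & Bound & $K\le d$ & $d\le K\le2^d$\\
\midrule
Adaptive & Upper, \citet{hu} & $d^{5/6}$ & $d^{5/6}$\\
 & Upper, SquareCB with \citet{li} & $d^{1/6}K^{1/2}$ & $d^{2/3}$\\
 & \textbf{Upper and lower, this paper} & $d^{1/6}K^{1/4}$ & $d^{5/12}(\log K)^{1/4}$\\
\midrule
Oblivious & Upper, \citet{hu} & $d^{1/2}$ & $d^{1/2}(\log K)^{5/6}$\\
 & Lower, \citet{hu} & $(dK)^{1/6}$ & $d^{1/3}\vee(\log K)^{2/3}$\\
 & \textbf{Upper and lower, this paper} & $(dK)^{1/6}$ & $(d\log K)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{The coefficient of $T^{2/3}P_T^{1/3}$, up to logarithmic factors in $d$ and $T$.}\label{tab}
\end{table}

\noindent\textbf{Related work and positioning.}
Besides \citet{hu}, the closest work is \citet{jin}, to whom the stationary rate $(\kappa\ell)^{1/4}\sqrt{dT}$ is due. We take two ideas from that paper. One is to enumerate short lists of \emph{repairs} to a least-squares estimate, a device related to the expert construction of \citet{bendavid}. The other, used in our adaptive lower bound, is to plant a good action along the residual of a Gaussian posterior. We cap the eigenvalues of the design matrix and charge drift to the square root of a potential, as \citet{li} do under full information. Our levels follow \citet{auer} and \citet{chu}, and our restarts follow \citet{besbes}.

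What we add is a count of repairs under drift, and a way to merge repaired estimates into one forecast that is accurate in the sup norm. The merging rule is in the spirit of defensive forecasting \citep{vovk}. Unlike the bandit master of \citet{jin}, it does not choose the regression samples of its own level. It therefore preserves the independence that the oblivious rate needs.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:ad} presents the algorithm and treats adaptive sets. Section~\ref{sec:ob} treats oblivious sets and states the lower bounds. Section~\ref{sec:conc} lists open questions. The appendices prove the technical lemmas and the lower bounds.

\section{Problem Setting}\label{sec:setting}

Let $d,T\ge2$. In round $t$ the environment selects $\theta_t$ and a nonempty compact set $\cA_t$ with $|\cA_t|\le K$. The case $K=\infty$ covers all compact sets. The learner sees $\cA_t$, plays $a_t\in\cA_t$, and observes $r_t=\mu_t(a_t)+\xi_t$, where $\mu_t(a):=\ip a{\theta_t}$.

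\medskip\noindent\emph{Histories.}
Let $\mathcal H_{t-1}$ contain everything generated before round $t$. Unless stated otherwise, $(\cA_t,\theta_t)$ may depend on $\mathcal H_{t-1}$, but not on the learner's randomization in round $t$.

\begin{assumption}[Norms and noise]\label{as:noise}
All actions and parameters have Euclidean norm at most one. For every real $\lambda$, $\E[e^{\lambda\xi_t}\mid\cdot\,]\le e^{\lambda^2/2}$, where the conditioning is on everything generated before $r_t$.
\end{assumption}

\begin{assumption}[Path-length budget]\label{as:path}
Almost surely $\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2\le P_T$. The learner knows $d,K,T$ and $P_T$.
\end{assumption}

\noindent\emph{Conventions.}
Let $\Lambda:=\log(2dT)\ge2$ and $\delta:=T^{-3}$. The notation $\tO$ hides universal constants and powers of $\Lambda$ only. We write $\|x\|_M^2=x^\top Mx$ and $(x)_+=\max\{x,0\}$. All selections are made by fixed measurable rules.

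\medskip\noindent\emph{Reduction to finite sets.}
Let $\bar K:=\min\{K,(3T)^d\}$. If $|\cA_t|>\bar K$, replace $\cA_t$ by a maximal $1/T$-separated subset. This subset has at most $(3T)^d$ points, and the replacement costs at most $1$ in total regret. For the upper bounds we therefore write $\cA_t=\{x_t(i):i\in[\bar K]\}$, allowing repetitions. Note that $\log\bar K\le\ell\Lambda$ and that $\cA_t$ spans at most $\kappa$ dimensions.

\medskip\noindent\emph{Block notation.}
For $\cI=\{\tau,\dots,\tau+n-1\}$, let $\E_\tau:=\E[\,\cdot\mid\mathcal H_{\tau-1}]$ and
\[
\Reg(\cI):=\sum_{t\in\cI}\Bigl[\max_{a\in\cA_t}\mu_t(a)-\mu_t(a_t)\Bigr],\qquad
P_\cI:=\sum_{t=\tau}^{\tau+n-2}\|\theta_{t+1}-\theta_t\|_2 .
\]
All probabilities concerning a block are conditional on $\mathcal H_{\tau-1}$.

\section{Linear Bandits with Adaptive Decision Sets}\label{sec:ad}

\noindent\emph{Algorithmic idea.}
Each round passes through levels $j=1,\dots,J$ of increasing accuracy. A level that finds a poorly measured action plays it and updates its regression. Otherwise it forecasts the rewards of all active actions. It then either tests the forecast by playing a random action, or discards the actions that look bad and passes the rest on. The forecast combines many copies of the regression estimate, each of which guesses when and in which direction it must be corrected.

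The inputs are an accuracy $\eps=2^{-J}\in[T^{-1/2},1/2]$, with $J$ an integer, and one of three tunings. The last tuning is used in Section~\ref{sec:ob}.
\begin{center}
\begin{tabular}{llll}
\toprule
Tuning & $D$ & $s^2$ & Initial matrix $M_j^0$\\
\midrule
(ad) adaptive & $\Dad$ & $\sqrt G$ & $I$\\
(hd) high-dimensional & $\eps^{-2}$ & $1$ & $\sigma_j^{-2}I$\\
(ob) oblivious & $\Dob$ & $8\log(2T\bar K/\delta)$ & $I$\\
\bottomrule
\end{tabular}
\end{center}
The other parameters are
\[
\eps_j=2^{-j},\quad\sigma_j=\frac{\eps_j}s,\quad\rho_j=\frac\eps{\eps_j},\quad\gamma=\frac\eps{8\kappa},\quad
B=\lceil150D\Lambda^2\rceil,\quad n_0=\Bigl\lceil\frac{GD}{\eps^2}\Bigr\rceil .
\]
A \emph{tracker} $e$ consists of a tolerance $h_e$ in the grid $\{1,\frac12,\dots,2^{-J}\}$ and an ordered list of at most $B$ repairs $(t,i,\chi)\in[T]\times[\bar K]\times\{\pm1\}$. The set $\cE$ of trackers satisfies
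\begin{equation}\label{eq:size}
\log|\cE|\le\log(J+1)+B\log(2T\bar K+1)=\tO(D\ell).
\end{equation}
Each level has its own matrix $M$, and its own vector $w_e$ and weight $W_e$ for every $e\in\cE$. We omit the level index on these objects.

\begin{algorithm}[ht]
\caption{Restarted elimination with capped regression and repairs}\label{alg}
Split the horizon into blocks of length $n_0$, the last possibly shorter\;
\ForEach{block $\cI$}{
 At every level $j$ set $M=M_j^0$, and $w_e=0$, $W_e=1/|\cE|$ for all $e$\;
 \For{$t\in\cI$}{
  Set $S_1=\cA_t$\;
  \For{$j=1,\dots,J$, using the state of level $j$}{
   \If{some $a\in S_j$ has $\|a\|_{M^{-1}}>2\sigma_j$}{
     \emph{Fit:} play $a_t=a$, apply \eqref{eq:fit}, and end the round\;}
   \emph{Forecast:} apply the repairs \eqref{eq:repair} and compute $f$ and $(g_e)$ satisfying \eqref{eq:balance}\;
   Draw $Z\sim\operatorname{Bernoulli}(\rho_j)$\;
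   \If{$Z=1$}{\emph{Probe:} play $a_t\sim p$, apply \eqref{eq:weights}, and end the round\;}
   Apply \eqref{eq:weights} and set $S_{j+1}=\{a\in S_j:f(a)\ge\max_{S_j}f-12\eps_j\}$\;
  }
 }
}
\end{algorithm}

Since $\rho_J=1$, every round ends at some level. A round that reaches level $j$ is either a \emph{fit round} or a \emph{forecast round} of that level. We now specify the three steps.

\medskip\noindent\emph{Fit.} With $\tM:=M+a_ta_t^\top$, set
\begin{equation}\label{eq:fit}
w_e\leftarrow\tM^{-1}(Mw_e+r_ta_t)\ \text{ for all }e,\qquad\text{and then}\qquad M\leftarrow\operatorname{cap}(\tM).
\end{equation}
Here $\operatorname{cap}$ replaces each eigenvalue $\lambda$ by $\min\{\lambda,\sigma_j^{-2}\}$. Thus $\operatorname{cap}(\tM)\preceq\tM$, and $M\preceq\sigma_j^{-2}I$ at all times.

\medskip\noindent\emph{Forecast.} For each repair $(t,i,\chi)$ on its list with the current $t$, tracker $e$ sets
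\begin{equation}\label{eq:repair}
w_e\leftarrow w_e+\chi\,\frac{h_e}{4\sigma_j^2}\,M^{-1}x_t(i).
\end{equation}
Its prediction $f_e\in[-1,1]^{S_j}$ is then $a\mapsto\ip a{w_e}$, clipped to $[-1,1]$. For $v\in\mathbb R^{S_j}$ let
\[
\psi_e(v):=(\|v\|_\infty-4h_e)_+=\max_{\|g\|_1\le1}\bigl\{\ip gv-4h_e\|g\|_1\bigr\}.
\]
The forecast $f$ minimizes the convex function $\sum_eW_e\psi_e(f_e-f)$ over $\mathbb R^{S_j}$. Clipping $f$ does not increase this function, so we can and do take a minimizer in $[-1,1]^{S_j}$. The subgradients of $\psi_e$ are the maximizers in the last display. The optimality condition therefore supplies vectors $g_e$ with
\begin{equation}\label{eq:balance}
\|g_e\|_1\le1,\qquad\sum_eW_eg_e=0,\qquad\ip{g_e}{f_e-f}-4h_e\|g_e\|_1=\psi_e(f_e-f).
\end{equation}
One may read $g_e$ as a bet of tracker $e$ against the forecast. The weighted bets cancel.

\medskip\noindent\emph{Probe.} By the theorem of \citet{kw}, there is a distribution $p$ on $S_j$ such that $H:=\E_{a\sim p}[aa^\top]$ has range $\operatorname{span}S_j$ and $a^\top H^+a\le\dim\operatorname{span}S_j\le\kappa$ for all $a\in S_j$. Here $H^+$ is the pseudoinverse. Let
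\[
c_e(a):=\frac\gamma{\rho_j}\Bigl(\sum_{a'\in S_j}g_e(a')\,a'\Bigr)^{\!\top}H^+a .
\]
Put $X_e:=c_e(a_t)r_t$ if $Z=1$ and $X_e:=0$ otherwise. The weight update is
\begin{equation}\label{eq:weights}
W_e\leftarrow W_e\exp\bigl(X_e-\gamma\ip{g_e}f-\gamma\eps_j\|g_e\|_1\bigr).
\end{equation}

\begin{definition}
A tracker $e$ is \emph{accurate} at level $j$ on a block if $h_e\ge\eps_j$ and $\|f_e-\mu_t\|_\infty\le2h_e$ in every forecast round $t$ of that level. Here and below, sup norms are over the current set $S_j$.
\end{definition}

Lemma~\ref{lem:block-ad} is the block guarantee. Its proof uses four lemmas from Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:block-ad}
Under Assumption~\ref{as:noise}, with tuning (ad) or (hd), every block $\cI$ of length $n$ satisfies
\[
\E_\tau[\Reg(\cI)]\le\tO\Bigl(n\eps+\frac{GD}\eps+\frac{n\,\E_\tau[P_\cI]}{\sqrt D}\Bigr).
\]
\end{lemma}

\begin{proof}
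When $P_\cI\le\sqrt D$, let $h_j$ be the smallest grid point that is at least $\max\{\eps_j,P_\cI/\sqrt D\}$. Since $\eps_j$ is a grid point,
\begin{equation}\label{eq:hj}
h_j\le\eps_j+2P_\cI/\sqrt D .
\end{equation}

\emph{Step 1: an accurate tracker exists.}
Fix a level $j$ and a grid point $h$. Consider the process $u$ of Lemma~\ref{lem:repair} with $\zeta_t=\xi_t$. The vector $w:=u+\theta_t$ starts at zero and does not change between rounds. It follows \eqref{eq:fit} in fit rounds, because
\[
\tM^{-1}(Mw+r_ta_t)-\theta_t=\tM^{-1}\bigl(M(w-\theta_t)+\xi_ta_t\bigr).
\]
In forecast rounds it makes steps of the form \eqref{eq:repair} until $|\ip a{w-\theta_t}|\le h$ on $S_j$. On a sample path with at most $B$ such steps, the tracker with tolerance $h$ that lists them has $w_e=w$ throughout. If $h\ge\eps_j$, this tracker is accurate. It remains to count the steps for $h=h_j$.

Under (hd) we have $\|a\|_{M^{-1}}\le\sigma_j$, so there are no fit rounds. The quantity $A$ of Lemma~\ref{lem:repair} is at most $\sigma_j^{-2}$. The number of repairs is thus at most $8/h_j^2+16D\le24D\le B$.

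Now take (ad). For fixed $(j,h)$, the variable $y_t$ of Lemma~\ref{lem:repair} is determined before $r_t$. Hence $\exp\sum(\xi_ty_t-y_t^2/2)$, with the sum over the fit rounds so far, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, all partial sums of $2\xi_ty_t-y_t^2$ are at most $2\log(1/\delta)\le6\Lambda$. We take a union bound over the $J(J+1)$ pairs $(j,h)$, which allows $h_j$ to be random. With probability at least $1-\delta$ we also have $\max_{t\in\cI}\xi_t^2\le2\log(2T/\delta)\le8\Lambda$. Since $1/\sigma_j\le\sqrt{dT}$, Lemma~\ref{lem:cap} gives $\sum\log(1+\omega_t)\le2d\Lambda$. Therefore
\[
A\le1+6\Lambda+16d\Lambda^2\le18d\Lambda^2 .
\]
As $d/s^2=D$, the number of repairs is at most $8A/s^2+16D\le144D\Lambda^2+16D\le B$.

So, outside an event of probability $O(J^2\delta)$, either $P_\cI>\sqrt D$ or every level $j$ has an accurate tracker with tolerance $h_j$.

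\emph{Step 2: from accurate trackers to regret.}
Let $z_{t,j}:=(\|f-\mu_t\|_\infty-6\eps_j)_+$ if $t$ is a forecast round of level $j$, and $z_{t,j}:=0$ otherwise. Intersect the event of Step~1 with the events of Lemma~\ref{lem:forecast} for all levels. On this intersection, if $P_\cI\le\sqrt D$, then \eqref{eq:hj} gives
\[
\sum_{t\in\cI}z_{t,j}\le\frac2\gamma\log\frac{|\cE|}\delta+6n(h_j-\eps_j)\le\frac2\gamma\log\frac{|\cE|}\delta+\frac{12nP_\cI}{\sqrt D}.
\]
Let $F_j$ and $Q_j$ count the fits and probes of level $j$. Lemma~\ref{lem:elim} yields
\begin{equation}\label{eq:pathwise}
\Reg(\cI)\le48\sum_{j=1}^J\eps_j(F_j+Q_j)+\frac{4J}\gamma\log\frac{|\cE|}\delta+\frac{24JnP_\cI}{\sqrt D}.
\end{equation}
This also holds when $P_\cI>\sqrt D$, because $\Reg(\cI)\le2n$.

We have $\eps_j\E_\tau[Q_j]\le\eps_j\rho_jn=n\eps$. Under (hd), $F_j=0$. Under (ad), Lemma~\ref{lem:cap} gives $\eps_jF_j=\tO(ds^2/\eps)$, and $ds^2=GD$. By \eqref{eq:size}, the middle term of \eqref{eq:pathwise} is $\tO(\kappa\ell D/\eps)=\tO(GD/\eps)$. The excluded event contributes $O(nJ^2\delta)=O(1)$.
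\end{proof}

\begin{remark}[Why the drift need not be known blockwise]
The tolerance $h_j$ appears only in the analysis. All tolerances compete at the same learning rate $\gamma$, and Lemma~\ref{lem:forecast} holds for all trackers at once. This is why no CORRAL layer is needed and why the parameter path may be adaptive.
\end{remark}

Summing over blocks gives the main result.

\begin{theorem}\label{thm:ad}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold, with decision sets and parameters that may be adaptive. There is a policy with $\Reg_T\le\tO(\cR(\Dad))$, that is,
\[
\Reg_T\le\tO\Bigl(\min\Bigl\{T,\ \bigl(\kappa\ell(1+P_T)\bigr)^{1/4}T^{3/4},\ (\kappa\ell)^{1/4}\bigl(\sqrt{dT}+d^{1/6}T^{2/3}P_T^{1/3}\bigr)\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Algorithm~\ref{alg} has at most $T/n_0+1$ blocks, with $GD/\eps^2\le n_0\le2GD/\eps^2$ and $\sum_\cI P_\cI\le P_T$. Lemma~\ref{lem:block-ad} therefore gives
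\begin{equation}\label{eq:tradeoff}
\Reg_T\le\tO\Bigl(T\eps+\frac{GD}\eps+\frac{G\sqrt D\,P_T}{\eps^2}\Bigr).
\end{equation}
For (ad), let $\eps_\star:=\max\{(GD/T)^{1/2},(G\sqrt DP_T/T)^{1/3}\}$. For (hd), the last two terms equal $G(1+P_T)/\eps^3$, and we let $\eps_\star:=(G(1+P_T)/T)^{1/4}$. In both cases $\eps_\star\ge T^{-1/2}$.

If $\eps_\star\le1/2$, let $\eps$ be the power of two in $[\eps_\star,2\eps_\star)$. Then \eqref{eq:tradeoff} is $\tO(T\eps_\star)$. If $\eps_\star>1/2$, any policy has $\Reg_T\le2T\le4T\eps_\star$. Use the tuning with the smaller $\eps_\star$. Together with $\Reg_T\le2T$, this proves the claim.
\end{proof}

\begin{remark}[Other normalizations]
\citet{hu} assume $\|a\|_2\le L$, $\|\theta_t\|_2\le S$ and rewards in $[0,1]$. To cover that case, divide actions by $L$, multiply parameters by $L$, and put $\bar S=\max\{1,LS\}$. Use nets of radius $1/(T\bar S)$, start (ad) from $M_j^0=\bar S^{-2}I$, and take $\Lambda=2\log(2dT\bar S)$. The initial potential is still at most one, and Lemma~\ref{lem:cap} holds with $\log(\bar S/\sigma_j)$. The last bound of Theorem~\ref{thm:ad} follows with $LP_T$ in place of $P_T$.
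\end{remark}

\section{Linear Bandits with an Oblivious Adversary}\label{sec:ob}

In Section~\ref{sec:ad}, repairs correct both noise and drift. When the decision sets are fixed in advance, the noise can be controlled by independence. Repairs are then needed only for drift, and $s^2$ can be lowered from $\sqrt{\kappa\ell}$ to $\tO(\ell)$. As in \citet{chu}, we take the noise to be independent across rounds.

\begin{assumption}[Oblivious environment]\label{as:ob}
The sequence $(\cA_t,\theta_t)_{t\le T}$ is deterministic, and $\xi_t=\xi_t(a_t)$. The random functions $\xi_t(\cdot)$ are independent of each other and of the learner's randomization, and $\E e^{\lambda\xi_t(a)}\le e^{\lambda^2/2}$ for all $a$ and $\lambda$.
\end{assumption}

\begin{lemma}\label{lem:block-ob}
Under Assumptions~\ref{as:noise} and~\ref{as:ob}, the bound of Lemma~\ref{lem:block-ad} holds for tuning (ob).
\end{lemma}

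\begin{proof}
Give the fit step and the probe step of each level their own independent copies of the functions $\xi_t(\cdot)$. Give each level its own random seeds. Only one noise value is read per round, and it is selected before it is read, so the law of the interaction is unchanged.

Fix $j$, and let $\mathcal F$ be generated by all noise copies and seeds of the levels below $j$. A level uses a reward only when it played the action itself. By induction on time, $\mathcal F$ therefore determines the states of the lower levels, the rounds that reach level $j$, and the sets $S_j$. The fit rule and the update of $M$ do not involve rewards. So $\mathcal F$ also determines the fit rounds, fit actions and matrices of level $j$. Given $\mathcal F$, the noise variables of these fits are independent and $1$-sub-Gaussian.

Let $\nu$ start at zero and follow $\nu\leftarrow\tM^{-1}(M\nu+\xi_ta_t)$ in the fit rounds of level $j$. At any time, $\nu=\sum_{t'}b_{t'}\xi_{t'}$ for some $\mathcal F$-measurable vectors $b_{t'}$. The matrix $C:=\sum_{t'}b_{t'}b_{t'}^\top$ satisfies $C\preceq M^{-1}$. Indeed, this holds initially, and a fit replaces $C$ by
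\[
\tM^{-1}(MCM+a_ta_t^\top)\tM^{-1}\preceq\tM^{-1}\preceq\operatorname{cap}(\tM)^{-1}.
\]
In a forecast round, every $a\in S_j$ thus has $a^\top Ca\le4\sigma_j^2$, and
\[
\mathbb P\bigl(|\ip a\nu|>\eps_j\mid\mathcal F\bigr)\le2e^{-s^2/8}=\delta/(T\bar K).
\]
Hence, with probability at least $1-J\delta$,
\begin{equation}\label{eq:nu}
|\ip a\nu|\le\eps_j\quad\text{for all levels $j$, all their forecast rounds, and all }a\in S_j .
\end{equation}

Suppose $P_\cI\le\sqrt D$, and define $h_j$ as before. Take the process $u$ of Lemma~\ref{lem:repair} with $h=h_j$ and $\zeta_t=0$. Then $A\le1$, so there are at most $8/s^2+16D\le B$ repairs. By linearity, $u+\nu+\theta_t$ is the vector of the tracker that lists these repairs. On the event \eqref{eq:nu}, its error on $S_j$ is at most $h_j+\eps_j\le2h_j$, so it is accurate.

This is the conclusion of Step~1 in the proof of Lemma~\ref{lem:block-ad}. Step~2 applies unchanged, since $ds^2=\tO(d\ell)=\tO(G\Dob)$.
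\end{proof}

\begin{theorem}\label{thm:ob}
Under Assumptions~\ref{as:noise}--\ref{as:ob}, there is a policy with $\Reg_T\le\tO(\cR(\Dob))$, that is,
\[
\Reg_T\le\tO\Bigl(\min\Bigl\{T,\ \bigl(\kappa\ell(1+P_T)\bigr)^{1/4}T^{3/4},\ \sqrt{d\ell T}+(d\kappa)^{1/6}\ell^{1/3}T^{2/3}P_T^{1/3}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:block-ob} gives \eqref{eq:tradeoff} with $D=\Dob$. Choose $\eps$ and the tuning as in the proof of Theorem~\ref{thm:ad}, with (ob) in place of (ad).
\end{proof}

When $K\ge d$ we have $\Dob=1$, and the repairs can be dropped altogether.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:noise}--\ref{as:ob} with $K<\infty$, a policy running in time polynomial in $d,K,T$ has
\[
\Reg_T\le\tO\bigl(\sqrt{d\ell T}+(d\ell)^{1/3}T^{2/3}P_T^{1/3}\bigr).
\]
For $K\ge d$ its regret is $\tO(\cR(\Dob))$.
\end{corollary}

\begin{proof}
Use tuning (ob) with a single tracker that has no repairs, and take its prediction as $f$. Never probe below level $J$. In a forecast round of level $J$, play any action in $S_J$.

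The proof of \eqref{eq:nu} is unchanged. The tracker's vector is $u+\nu+\theta_t$, where $u$ follows steps (i) and (iii) of Lemma~\ref{lem:repair} with $\zeta_t=0$. By \eqref{eq:potential}, fits do not increase $\|u\|_M$, so $\|u\|_M\le1+P_\cI/\sigma_j$. In forecast rounds this gives $|\ip au|\le2\sigma_j+2P_\cI$ on $S_j$, and hence $z_{t,j}\le2P_\cI$ on the event \eqref{eq:nu}.

Lemmas~\ref{lem:cap} and~\ref{lem:elim} now give \eqref{eq:block} with $(G,D)$ replaced by $(d\ell,1)$. Choose $n_0$ and $\eps$ for these values as in Theorem~\ref{thm:ad}. For $K\ge d$ the resulting bound is the third term of $\cR(\Dob)$. That term is at most twice the second term whenever the second term is at most $T$.
\end{proof}

The next proposition shows that neither theorem can be improved by more than logarithmic factors. It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
There is a universal constant $c>0$ such that the following holds for all $d,K,T\ge2$, all $P_T\ge0$ and every policy. Among environments with standard Gaussian noise that satisfy Assumptions~\ref{as:noise} and~\ref{as:path}:
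\begin{enumerate}
\item[(a)] some oblivious environment has $\Reg_T\ge c\,\cR(\Dob)/\sqrt{\log d}$;
\item[(b)] some environment with a deterministic parameter path and adaptive decision sets has $\Reg_T\ge c\,\cR(\Dad)/\sqrt{\log d}$.
\end{enumerate}
\end{proposition}

For $K\le d$, adaptivity of the decision sets thus costs a factor $K^{1/4}$ in the stationary term, as \citet{jin} showed. It costs only $K^{1/12}$ in the drift term, and nothing in the $T^{3/4}$ regime. Making the parameter path adaptive as well has no further cost.

\section{Conclusion}\label{sec:conc}

With a known path-length budget, the minimax dynamic regret is $\cR(\Dad)$ for adaptive decision sets and $\cR(\Dob)$ for oblivious ones, up to logarithmic factors in $d$ and $T$.

We leave two questions open. The first is computational: Algorithm~\ref{alg} enumerates repair lists, and we have an optimal polynomial-time policy only for oblivious sets with $K\ge d$. The second is how the dependence on $d$ and $K$ changes when $P_T$ is unknown.

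\appendix
\section{Technical Lemmas}\label{app:tech}

In Lemmas~\ref{lem:cap}--\ref{lem:forecast}, fix a block $\cI$ and a level $j$, and write $\sigma=\sigma_j\le1/2$. In a fit round let $\omega_t:=\|a_t\|_{M^{-1}}^2$, computed before the update.

\begin{lemma}[Number of fits]\label{lem:cap}
If $M_j^0=I$, the $F_j$ fit rounds satisfy
\[
\sum_t\log(1+\omega_t)\le4d\log(1/\sigma),\qquad F_j\le2d\sigma^{-2}\log(1/\sigma).
\]
\end{lemma}

\begin{proof}
Passing from $M$ to $\tM$ raises $\log\det$ by $\log(1+\omega_t)$. Since $\tM\preceq\sigma^{-2}I+a_ta_t^\top$, only the largest eigenvalue of $\tM$ can exceed $\sigma^{-2}$, and it is at most $\sigma^{-2}+1$. Capping therefore lowers $\log\det$ by at most $\log(1+\sigma^2)\le\sigma^2$. The value of $\log\det M$ starts at $0$ and never exceeds $2d\log(1/\sigma)$. Hence
\[
\sum_t\log(1+\omega_t)\le2d\log(1/\sigma)+\sigma^2F_j .
\]
Each term on the left is at least $\log(1+4\sigma^2)\ge2\sigma^2$. So $\sigma^2F_j$ is at most half of the left side, and both claims follow.
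\end{proof}

\begin{lemma}[Number of repairs]\label{lem:repair}
Fix a sample path, a tolerance $h>0$, and reals $\zeta_t$. Let $u$ start at $-\theta_\tau$ and evolve as follows.
\begin{enumerate}
\item[(i)] In a fit round, put $y_t:=\ip{a_t}u/(1+\omega_t)$ and then set $u\leftarrow\tM^{-1}(Mu+\zeta_ta_t)$.
\item[(ii)] In a forecast round, while some $a\in S_j$ has $|\ip au|>h$, take the first such $a$ and make the repair $u\leftarrow u-\operatorname{sgn}(\ip au)\frac h{4\sigma^2}M^{-1}a$.
\item[(iii)] Between any two consecutive rounds $t,t+1$ of the block, set $u\leftarrow u+\theta_t-\theta_{t+1}$.
\end{enumerate}
Let $A$ be $\|\theta_\tau\|_{M_j^0}^2$ plus the largest partial sum, over the fit rounds, of $2\zeta_ty_t-y_t^2+\zeta_t^2\log(1+\omega_t)$. The empty sum is included. Then the number of repairs is at most $(8\sigma^2A+16P_\cI^2)/h^2$.
\end{lemma}

\begin{proof}
Let $\Phi:=\|u\|_M^2$. In step (i), the Sherman--Morrison formula gives
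\[
\|Mu+\zeta_ta_t\|_{\tM^{-1}}^2=\Phi+\frac{-\ip{a_t}u^2+2\zeta_t\ip{a_t}u+\omega_t\zeta_t^2}{1+\omega_t}.
\]
The left side is the squared $\tM$-norm of the new $u$, and capping can only reduce it. Since $\omega/(1+\omega)\le\log(1+\omega)$,
\begin{equation}\label{eq:potential}
\Phi_{\rm new}-\Phi\le2\zeta_ty_t-y_t^2+\zeta_t^2\log(1+\omega_t).
\end{equation}
In a forecast round, $\|a\|_{M^{-1}}^2\le4\sigma^2$ on $S_j$. A repair therefore changes $\Phi$ by
\[
-\frac h{2\sigma^2}|\ip au|+\frac{h^2}{16\sigma^4}\|a\|_{M^{-1}}^2\le-\frac{h^2}{4\sigma^2}.
\]
In particular, each loop in (ii) terminates.

Let $V$ be the maximum, over the whole block, of $\Phi$ plus $h^2/(4\sigma^2)$ times the number of repairs made so far. Because $M\preceq\sigma^{-2}I$, step (iii) changes $\sqrt\Phi$ by at most $\|\theta_{t+1}-\theta_t\|_2/\sigma$. It thus raises $\Phi$ by at most $2\sqrt V\|\theta_{t+1}-\theta_t\|_2/\sigma$. Adding up all changes gives
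\[
V\le A+2\sqrt V P_\cI/\sigma\le A+V/2+2P_\cI^2/\sigma^2 .
\]
So $V\le2A+4P_\cI^2/\sigma^2$, and there are at most $4\sigma^2V/h^2$ repairs.
\end{proof}

\begin{lemma}[Forecast error]\label{lem:forecast}
Under Assumption~\ref{as:noise}, with probability at least $1-2\delta$, every tracker $e$ that is accurate at level $j$ satisfies
\[
\sum_t\bigl(\|f-\mu_t\|_\infty-6h_e\bigr)_+\le\frac2\gamma\log\frac{|\cE|}\delta ,
\]
where the sum is over the forecast rounds of level $j$.
\end{lemma}

\begin{proof}
Consider a forecast round and condition on everything before the draw of $Z$. We have $\gamma\kappa/\rho_j=\eps_j/8$ and $\|\sum_ag_e(a)a\|_{H^+}\le\sqrt\kappa\,\|g_e\|_1$. It follows that $|c_e(a)|\le\eps_j/8\le1/16$ on $S_j$, and that
\[
\rho_j\,\E_{a\sim p}[c_e(a)\mu_t(a)]=\gamma\ip{g_e}{\mu_t},\qquad
\rho_j\,\E_{a\sim p}[c_e(a)^2]\le\gamma\eps_j\|g_e\|_1/8 .
\]
For $|c|\le1/16$, Assumption~\ref{as:noise} and $|\mu_t|\le1$ give
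\[
\E[e^{cr_t}\mid Z=1,a_t]\le e^{c\mu_t(a_t)+c^2/2}\le1+c\mu_t(a_t)+2c^2 .
\]
Averaging over $Z$ and $a_t$, and using $1+x\le e^x$, we obtain for both signs
\begin{equation}\label{eq:mgf}
\E\,e^{\pm X_e}\le\exp\bigl(\pm\gamma\ip{g_e}{\mu_t}+\gamma\eps_j\|g_e\|_1/4\bigr).
\end{equation}

Let $x_e:=\gamma\ip{g_e}{\mu_t-f}$. Since $\gamma\le\eps_j/8$, we have $|x_e|\le2\gamma\|g_e\|_1\le1/8$ and $x_e^2\le\gamma\eps_j\|g_e\|_1/2$. By \eqref{eq:mgf}, the factor in \eqref{eq:weights} has mean at most $e^{x_e-x_e^2}\le1+x_e$. By \eqref{eq:balance}, $\sum_eW_ex_e=0$. So $\sum_eW_e$ is a nonnegative supermartingale that starts at one. By \eqref{eq:mgf} with the minus sign, so is
\[
\frac1{|\cE|}\sum_e\exp\sum_t\bigl(-X_e+\gamma\ip{g_e}{\mu_t}-\gamma\eps_j\|g_e\|_1\bigr).
\]
With probability at least $1-2\delta$, both processes are at most $1/\delta$ at the end of the block. Keep the term of a single $e$ in each, take logarithms, and add. This gives, for all $e$ at once,
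\[
\gamma\sum_t\bigl(\ip{g_e}{\mu_t-f}-2\eps_j\|g_e\|_1\bigr)\le2\log(|\cE|/\delta).
\]
If $e$ is accurate, then by \eqref{eq:balance} each summand is at least
\[
\ip{g_e}{f_e-f}-4h_e\|g_e\|_1=(\|f_e-f\|_\infty-4h_e)_+\ge(\|\mu_t-f\|_\infty-6h_e)_+ .\qedhere
\]
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Let $z_{t,i}=(\|f-\mu_t\|_\infty-6\eps_i)_+$, where $f$ is the forecast of level $i$ in round $t$. If round $t$ ends at level $j$, its regret is at most $48\eps_j+2\sum_{i<j}z_{t,i}$.
\end{lemma}

\begin{proof}
For $j=1$ the regret is at most $2\le48\eps_1$. Otherwise let $v_i:=\max_{S_i}\mu_t$. Fix $i<j$, and let $a^\star\in S_i$ attain $v_i$. The error of $f$ on $S_i$ is at most $6\eps_i+z_{t,i}$.

If $a^\star$ is discarded, the maximizer $\hat a$ of $f$ has $f(\hat a)>f(a^\star)+12\eps_i$, so $\mu_t(\hat a)\ge v_i-2z_{t,i}$. Since $\hat a$ survives, $v_{i+1}\ge v_i-2z_{t,i}$ whether or not $a^\star$ is discarded.

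Moreover, every $a\in S_{i+1}$ has $f(a)\ge f(a^\star)-12\eps_i$, so $\mu_t(a)\ge v_i-48\eps_{i+1}-2z_{t,i}$. Use this bound for $i=j-1$ and the previous one for $i<j-1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We split time into epochs with independent parameters, as in \citet{cheung}, and split each epoch into phases. Each phase hides one good action in a fixed decision set.

Fix integers $k\ge2$ and $q\ge1$ with $k^q\le K$, and let $G_0:=kq^2$. For $\bi\in[k]^q$, let $v_\bi\in\mathbb R^{kq}$ be the unit vector whose entries at positions $(1,i_1),\dots,(q,i_q)$ equal $q^{-1/2}$. Then $\ip{v_\bi}{v_{\bi'}}$ is the fraction of coordinates in which $\bi$ and $\bi'$ agree.

\begin{lemma}[One phase]\label{lem:phase}
Let $\bi^\star$ be uniform on $[k]^q$. Suppose that playing $\bi$ returns $b(\bi)+\Delta\ip{v_\bi}{v_{\bi^\star}}$ plus independent standard Gaussian noise, where $b$ is a fixed function. If $m\Delta^2\le G_0/4$, then every policy satisfies
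$\frac1m\sum_{t=1}^m\E\ip{v_{\bi_t}}{v_{\bi^\star}}\le\frac34$.
\end{lemma}

\begin{proof}
Fix one of the $q$ coordinates and condition on the other coordinates of $\bi^\star$. Let $\mathbb P_i$ be the law of the interaction when the fixed coordinate of $\bi^\star$ equals $i$. Let $\mathbb P_0$ be the law when this coordinate's contribution to the inner product is removed. Let $n_i$ count the rounds in which the learner plays $i$ in this coordinate.

Then $\operatorname{KL}(\mathbb P_0\|\mathbb P_i)=\Delta^2\E_0[n_i]/(2q^2)$. By the inequalities of Pinsker and Jensen,
\[
\frac1k\sum_i\frac{\E_i[n_i]}m\le\frac1k+\frac1k\sum_i\frac\Delta{2q}\sqrt{\E_0[n_i]}\le\frac1k+\frac\Delta{2q}\sqrt{\frac mk}\le\frac34 .
\]
Average over the coordinates.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $m,N\ge1$ be integers and let $\Delta>0$ satisfy $m\Delta^2\le G_0/4$. Assume either
\[
\text{(a)}\ \ N\le d/(kq),\qquad\text{or}\qquad\text{(b)}\ \ kq\le d/64\ \text{ and }\ N\le10^{-7}d/\sqrt{G_0}.
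\]
Then there is a random environment on $Nm$ rounds with a single parameter $\theta$, drawn at the start, such that $\|\theta\|_2\le96\Delta\sqrt N$. Its decision sets have at most $K$ points, all in the unit ball. For each $n\le Nm$, every policy has expected regret at least $n\Delta/16$ in the first $n$ rounds. In case (a) the decision sets are deterministic.
\end{lemma}

\begin{proof}
Use $N$ phases of $m$ rounds. Lemma~\ref{lem:phase} also applies to an initial segment of a phase, so it suffices to bound the average regret in each, possibly truncated, phase.

\emph{Case (a).} Give each phase its own group of $kq$ coordinates. In that group, offer the actions $v_\bi$ and let $\theta$ equal $\Delta v_{\bi^\star}$ for an independent uniform $\bi^\star$. Then $\|\theta\|_2=\Delta\sqrt N$, and Lemma~\ref{lem:phase} gives average regret at least $\Delta/4$.

\emph{Case (b).} We adapt the planting construction of \citet{jin}. We use a dual basis for the actions, which makes each phase an exact instance of Lemma~\ref{lem:phase}. The assumption forces $d\ge10^7$. Put
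\[
\lambda^2:=\frac1{2N},\qquad\sigma^2:=\frac{288N\Delta^2}d,
\]
and draw $\theta\sim\mathcal N(0,\sigma^2I_d)$. We enforce the norm bound at the end. Each phase generates a matrix $Y$ and an index $\bi^\star$. The \emph{augmented history} consists of the learner's random seed, its observations, and the pairs $(Y,\bi^\star)$ of completed phases. We show by induction that, given the augmented history at the start of a phase,
\begin{equation}\label{eq:posterior}
\theta\sim\mathcal N(\bar\theta,\Sigma),\qquad 0\prec\Sigma\preceq\sigma^2I,\qquad\operatorname{tr}\Sigma^{-1}\le4d/\sigma^2 .
\end{equation}

\emph{Planting.} Let $z:=\Sigma^{-1/2}(\theta-\bar\theta)$. Independently draw a uniform $\bi^\star$ and a $d\times kq$ standard Gaussian matrix $X$. With $v:=v_{\bi^\star}$, set
\[
Y:=X(I-vv^\top)+\bigl(\lambda z+\sqrt{1-\lambda^2}\,Xv\bigr)v^\top,\qquad z':=\sqrt{1-\lambda^2}\,z-\lambda Xv .
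\]
For each $\bi^\star$, the map $(z,X)\mapsto(z',Y)$ is orthogonal. Given the augmented history, $\bi^\star$, $Y$ and $z'$ are therefore independent, and the last two are standard Gaussian. Moreover,
\begin{equation}\label{eq:theta}
\theta=\bar\theta+\lambda\Sigma^{1/2}Yv+\sqrt{1-\lambda^2}\,\Sigma^{1/2}z' .
\end{equation}

\emph{The decision set.} By \eqref{eq:posterior}, at least $d/2$ eigenvalues of $\Sigma$ are at least $\sigma^2/8$. Intersect the span of their eigenvectors with $\bar\theta^\perp$, and let the columns of $Q$ be an orthonormal basis of the intersection. There are at least $d/4$ columns, and $Q^\top\Sigma Q\succeq\sigma^2I/8$. Writing $s_{\min}$ for the smallest singular value, put
\[
U:=Q^\top\Sigma^{1/2}Y,\qquad\beta:=\min\{\sigma\sqrt d/12,\ s_{\min}(U)\},\qquad x_\bi:=\beta\,QU(U^\top U)^{-1}v_\bi .
\]
Almost surely $U$ has full column rank, and then $\|x_\bi\|_2\le1$. The set $\{x_\bi\}$ is offered throughout the phase. By \eqref{eq:theta},
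\begin{equation}\label{eq:means}
\ip{x_\bi}\theta=b(\bi)+\lambda\beta\ip{v_\bi}v,\qquad b(\bi):=\sqrt{1-\lambda^2}\;x_\bi^\top\Sigma^{1/2}z' .
\end{equation}
Note that $\lambda\beta\le\lambda\sigma\sqrt d/12=\Delta$.

\emph{The induction.} Given also $(Y,\bi^\star)$, equation \eqref{eq:theta} shows that $\theta$ is Gaussian with covariance $(1-\lambda^2)\Sigma$. Each action in the phase is a function of the conditioning variables and of earlier rewards. By Bayes' rule, the next posterior is Gaussian with precision $(1-\lambda^2)^{-1}\Sigma^{-1}+\sum_ta_ta_t^\top$. The covariance therefore decreases. Since $(1-\lambda^2)^N\ge1/2$, the trace of the precision never exceeds $2(d/\sigma^2+Nm)$. Finally, $Nm\sigma^2\le72N^2G_0/d\le d$. This proves \eqref{eq:posterior}.

\emph{Three bad events.} Each of the following has probability at most $1/32$.
\begin{itemize}
\item The event $\lambda\beta<\Delta$. We can write $U=(Q^\top\Sigma Q)^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. A $p_1\times p_2$ standard Gaussian matrix with $p_1\ge p_2$ has $s_{\min}\ge\sqrt{p_1}-\sqrt{p_2}-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem~II.13]{ds}. Take $x=\sqrt d/8$. With probability at least $1-e^{-d/128}$, we get $s_{\min}(U)\ge(\sigma/\sqrt8)(\sqrt d/4)\ge\sigma\sqrt d/12$.
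\item The event $\max_\bi|b(\bi)|>\Delta/32$. Given the augmented history and $Y$, each $b(\bi)$ is centered Gaussian with variance at most $\sigma^2$. The probability is at most $2k^q\exp(-\Delta^2/(2048\sigma^2))\le2k^qe^{-16q\sqrt k}$, by the bound on $N$.
\item The event $\|\theta\|_2>96\Delta\sqrt N$. Apply Markov's inequality with $\E\|\theta\|_2^2=288N\Delta^2$.
\end{itemize}

\emph{Regret.} Outside the bad events, \eqref{eq:means} shows that playing $\bi_t$ has regret at least $\Delta(1-\ip{v_{\bi_t}}v)-\Delta/16$. Regret is nonnegative. So the regret of round $t$, multiplied by $\mathbf 1\{\|\theta\|_2\le96\Delta\sqrt N\}$, is always at least
\[
\Delta\bigl(1-\ip{v_{\bi_t}}v\bigr)-\Delta/16-\Delta\,\mathbf 1\{\text{some bad event occurs}\}.
\]
Given the augmented history, $Y$ and $z'$, the index $\bi^\star$ is uniform, and \eqref{eq:means} is an instance of Lemma~\ref{lem:phase} with gap $\lambda\beta\le\Delta$. The expectation of the last display, averaged over the phase, is thus at least $\Delta(\frac14-\frac1{16}-\frac3{32})\ge\Delta/16$.

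Finally, if the initial draw has $\|\theta\|_2>96\Delta\sqrt N$, use the parameter $0$ and the decision set $\{0\}$ for the whole epoch. The regret of this modified environment is the product just bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Joining epochs.} Let $N_{\max}\ge1$ be the largest $N$ allowed in the relevant case of Lemma~\ref{lem:epoch}. Let $R_0$ be the expression \eqref{eq:rate} with $(G,D)$ replaced by $(G_0,N_{\max})$. Set
\[
\Delta:=\frac{R_0}{100T},\qquad m:=\Bigl\lfloor\frac{G_0}{4\Delta^2}\Bigr\rfloor\ge\frac{G_0}{8\Delta^2},\qquad
N:=\min\bigl\{N_{\max},\lfloor(96\Delta)^{-2}\rfloor\bigr\}\ge1 .
\]
Fill the horizon with independent epochs from Lemma~\ref{lem:epoch}, truncating the last one. All parameters have norm at most $96\Delta\sqrt N\le1$, and the expected regret is at least $T\Delta/16=R_0/1600$.

The path length is zero if $T\le Nm$, and it is always at most $192\Delta\sqrt N\cdot T/(Nm)$. The budget is therefore respected if
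\begin{equation}\label{eq:budget}
8T\Delta^2\le G_0N\qquad\text{or}\qquad1536\,T\Delta^3\le G_0\sqrt N\,P_T .
\end{equation}
If $N=N_{\max}$, the third term of $R_0$ gives
\[
50\Delta\le\max\bigl\{(G_0N/T)^{1/2},(G_0\sqrt NP_T/T)^{1/3}\bigr\},
\]
which implies \eqref{eq:budget}. Otherwise $\sqrt N\ge1/(192\Delta)$, and \eqref{eq:budget} follows from $8\cdot192^2\,T\Delta^4\le G_0\max\{1,P_T\}$. This inequality holds because the second term of $R_0$ gives $T\Delta^4\le10^{-8}G_0(1+P_T)$.

All parameters, hidden indices and matrices $X$ can be drawn before the interaction. Some realization of them has expected regret at least $R_0/1600$. For that realization the parameter path is deterministic. The decision sets are deterministic in case (a) and functions of the history in case (b).

\emph{Choosing $k$ and $q$.} Let $d'$ be an integer with $2\le d'\le d$, and let $\ell':=\min\{\log_2K,d'\}$. If $K\le d'$, take $k=K$ and $q=1$. Otherwise take
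\[
q=\max\bigl\{1,\lfloor\ell'/(2\log_2d')\rfloor\bigr\},\qquad k=\lfloor d'/q\rfloor .
\]
In both cases $k\ge2$, $k^q\le K$, $kq\le\min\{K,d'\}$, and
\[
\frac{\min\{K,d'\}\,\ell'}{8\log_2d'}\le G_0\le G .
\]
For part (a), take $d'=d$. Then $N_{\max}=\lfloor d/(kq)\rfloor\ge\Dob/2$.

For part (b), if $\Dad<10^7$, then $\Dad\le10^7\Dob$ and part (a) suffices. Otherwise $d\ge10^7$, and we take $d'=\lfloor d/64\rfloor$. Then $N_{\max}=\lfloor10^{-7}d/\sqrt{G_0}\rfloor\ge10^{-7}\Dad/2$.

In each case $N_{\max}\ge1$, $G_0\ge c'G/\log d$ and $N_{\max}\ge c'D$, where $D$ is $\Dob$ or $\Dad$ and $c'>0$ is universal. Hence $R_0$ is at least a universal constant times $\cR(D)/\sqrt{\log d}$.
\end{proof}

\end{document}
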